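# Variable Metric Relaxation Methods: How Many Metrics Must Be Guessed in Advance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin showed that every consistent system of linear inequalities has an ellipsoidal metric in which the maximal distance relaxation method converges at a rate depending only on the dimension. We ask how many metrics must be prepared if only $m$ normal directions spanning $R^n$ are known ($m>n\ge2$), with upper and lower bounds supplied later. For a rate that depends only on $m$ and $n$ and holds from every starting point, the worst-case answer is exactly $\binom{m-2}{n-1}$. The rate proved for a list of this size is exponentially weak in $n$. Lists of size $(175m/n)^{2n}$ give a polynomial rate, and lists of size $m^{O(n)}$ give Goffin's bound on the condition number within a factor of 6. We also show that his theorem fails for the maximal residual rule, on five inequalities in the plane, two of them redundant.

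## 1. Introduction

The Hessian of a strictly convex quadratic does not depend on the linear term. One matrix, computed once, therefore preconditions a whole family of problems.

For systems of linear inequalities, Goffin [7] found a substitute for the Hessian in the largest ellipsoid inscribed in a perturbed and truncated feasible set. In that metric, the maximal distance relaxation method of Agmon [1] and Motzkin and Schoenberg [11] has condition number $\mu\ge1/n$, and it converges at the rate $(1-\mu^2)^{1/2}$. The ellipsoid method can find a metric that makes the method polynomial [8].

Goffin's metric depends on the right-hand side. In his conclusions he suggests that a useful metric might be guessed when the potential subgradients can be described beforehand. This paper determines how many guesses are needed.

Let $a_1,\dots,a_m$ be nonzero vectors spanning $R^n$, with $m>n\ge2$, and consider the systems
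$$b_i^-\le(a_i,x)\le b_i^+,\qquad i=1,\dots,m,\tag{LI}$$
where infinite bounds are allowed. A list of metrics *guarantees* $\mu$ if every consistent system (LI) has condition number at least $\mu$ in some metric of the list. Let $N(m,n,\mu)$ be the least $N$ such that every such family of vectors has a list of at most $N$ metrics guaranteeing $\mu$. Our main result is
$$\boxed{\,N(m,n,\mu)=\binom{m-2}{n-1}\quad\text{for }0<\mu\le(2m)^{-22n}.\,}$$
With one metric fewer, no rate depending only on $m$ and $n$ is possible, whatever the selection rule and the relaxation parameters in $(0,2]$.

The known exponential examples for the relaxation method (Goffin [9], Telgen [15]) concern one given metric. Single preconditioners computed from the matrix have been studied by Peña, Roshchina and Soheili [12], and single rescalings by Dadush, Huiberts, Natura and Végh [6]. The conditioning that results still depends on the matrix. The guarantees below do not.

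The binomial coefficient has appeared in a related setting. Speyer [14] proved that it is the largest number of vertices of an $n$-dimensional tropical linear space in $m$-space, and that theorem suggested ours. Our construction was also guided by the links between bounded chambers, critical points and their tropical limits (Varchenko [16], and [2, 3]). We do not use these results, since we need estimates that are uniform over real matrices.

In section 2 we recall the method and give a criterion for a metric to be slow.

In section 3 the lower bound is proved with a Vandermonde matrix. We also show that exponentially many metrics may be needed for a polynomial rate when each row has at most two nonzero entries, of absolute value at most 2.

In sections 4 and 5 we prove the matching upper bound. The list is built from Hessians of the logarithmic barrier at the centers of the bounded chambers of a hyperplane arrangement.

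In section 6 we prove
$$N\Big(m,n,\frac1{9n^4}\Big)\le\Big(\frac{175m}{n}\Big)^{2n},\qquad N\Big(m,n,\frac1{6n}\Big)\le m^{O(n)}.$$
Thus, for $m\ge2n$, naming a metric with condition number at least $1/(9n^4)$ takes $\Theta(n\log(m/n))$ bits in the worst case, however large the data are.

In section 7 we give a negative answer to a question left open in [7, §§2, 8]: whether the theory extends to the maximal residual rule.

## 2. Relaxation methods and slow metrics

A *metric* is a positive definite symmetric matrix $H$. Points have the inner product $\langle x,y\rangle=x^tH^{-1}y$ and its norm $\|x\|$. Normals have the dual norm $|a|=(a^tHa)^{1/2}$. A relaxation step selects a violated inequality $(a,x)\le b$ and sets
$$x_+=x-\rho\,\frac{(a,x)-b}{|a|^2}\,Ha,\qquad0<\rho\le2.$$
The step does not increase the distance to any point that satisfies the selected inequality.

Let $P$ be the solution set, $g(x)$ the distance from $x$ to $P$, and $f(x)$ the largest distance from $x$ to a halfspace of the system. The condition number is
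$$\mu(P,H)=\inf_{x\notin P}f(x)/g(x),$$
taken to be 1 if $P=R^n$. It depends on the inequalities describing $P$, and it is the number $\mu^*(T^{-1}P)$ of [7], where $H=TT^t$. The maximal distance rule with $\rho=1$ satisfies $g(x_+)\le(1-\mu^2)^{1/2}g(x)$ [1].

If the norm of a second metric $H'$ satisfies $c\|x\|\le\|x\|'\le C\|x\|$, the definition gives
$$\mu(P,H')\ge(c/C)\,\mu(P,H).\tag{2.1}$$

For a positive integer $Q$, call $H$ *$Q$-slow* for a system if there is an $x^0\notin P$ from which every sequence of relaxation steps satisfies $g(x^q)\ge g(x^0)/2$ for all $q\le Q$. The selections and parameters are arbitrary, and $x^0$ may depend on $H$. By Agmon's estimate, a $Q$-slow metric has $\mu(P,H)^2\le2/Q$.

**Lemma 2.1.** Let $\|p\|=1$, $R>0$, $\nu\ge0$ and $x^0=v+Rp$. Suppose that the first $q$ steps use only inequalities that are tight at $v$ and satisfy $(a,p)\le\nu|a|$. Then
$$\|x^q-v\|\le R,\qquad\langle p,x^q-v\rangle\ge(1-2q\nu)R.$$

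*Proof.* The distance to $v$ does not increase, so each step has length at most $2R$. A step of length $s$ lowers $\langle p,x\rangle$ by $s(a,p)/|a|\le s\nu$. QED

For a polytope $S$, write $\operatorname{wid}_S(a)=\max_{x,y\in S}(a,x-y)$. Call a full-dimensional simplex *$Q$-round* in $H$ if its diameter $D$ and inradius $r$ satisfy $D<8Qr$.

**Lemma 2.2.**

1. Let a system consist of the facet inequalities of a full-dimensional simplex $S$, and possibly other inequalities that hold strictly on $S$. If $S$ is not $Q$-round in $H$, then $H$ is $Q$-slow.
2. If $S$ and $S'$ are $Q$-round in the same metric, any two values of $\operatorname{wid}_S(a)/\operatorname{wid}_{S'}(a)$, $a\ne0$, have ratio less than $16Q^2$.

*Proof.* Let $o$ be the incenter of $S$, let $v$ be a vertex farthest from $o$, and let $p$ be the unit vector along $v-o$. Then $\|v-o\|\ge D/2$ and $\langle p,y-v\rangle\le0$ for $y\in S$. Each facet through $v$ has
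$$(a,p)/|a|=r/\|v-o\|\le1/(4Q).$$
Choose $R$ so small that all the other inequalities hold within distance $R$ of $v$, and put $x^0=v+Rp$. Then $g(x^0)\le R$, and Lemma 2.1, applied inductively, gives $g(x^q)\ge R/2$ for $q\le Q$.

Part 2 follows from $2r|a|\le\operatorname{wid}_S(a)\le D|a|$ and the same bounds for $S'$. QED

## 3. Families that need many metrics

**Theorem 3.1.** For all $m>n\ge2$ and $Q\ge1$ there are integer vectors $a_1,\dots,a_m$ and $\binom{m-2}{n-1}$ consistent systems (LI) such that every metric is $Q$-slow for all but at most one of these systems. All finite data are integers of $O(mn\log 2Q)$ bits. Consequently
$$N(m,n,\mu)\ge\binom{m-2}{n-1}\quad\text{for every }\mu>0.$$

*Proof.* Identify $x\in R^n$ with a polynomial of degree less than $n$. Put $\Lambda=64Q^2$, $\tau_i=\Lambda^i$ and $(a_i,x)=x(\tau_i)$.

For $J\subset\{2,\dots,m-1\}$ with $|J|=n-1$, let
$$C=J\cup\{1,m\},\qquad\omega(\tau)=\prod_{i\in C}(\tau-\tau_i).$$
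By Lagrange interpolation, the map $x\mapsto(x(\tau_i)/\omega'(\tau_i))_{i\in C}$ is an isomorphism onto the vectors of $R^C$ with sum zero. Hence
$$S_J=\{x:\ x(\tau_i)/\omega'(\tau_i)\le1,\ i\in C\}$$
is a simplex, described by a system (LI) whose finite bounds are the integers $\omega'(\tau_i)$. Its vertices are the polynomials
$$\omega'(\tau)-(n+1)\frac{\omega(\tau)}{\tau-\tau_l},\qquad l\in C.$$
For $z>0$, its width for the functional $x\mapsto x(-z)$ is therefore
$$(n+1)|\omega(-z)|\Big(\frac1{z+\tau_1}-\frac1{z+\tau_m}\Big)=(n+1)(\tau_m-\tau_1)\prod_{i\in J}(z+\tau_i).$$

For $J\ne J'$ the quotient of these widths is
$$F(z)=\prod_{i\in J\setminus J'}(1+\tau_i/z)\Big/\prod_{i\in J'\setminus J}(1+\tau_i/z),$$
which tends to 1 as $z\to\infty$. Let $k$ be the largest element of the symmetric difference, say $k\in J$. Then
$$F(\tau_{k-1})\ge\frac{1+\Lambda}{\prod_{j\ge0}(1+\Lambda^{-j})}>\frac\Lambda4=16Q^2.$$
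By Lemma 2.2, at most one $S_J$ is $Q$-round in a given metric, and that metric is $Q$-slow for the others.

A list of fewer than $\binom{m-2}{n-1}$ metrics thus leaves a system for which all its members are $Q$-slow. Taking $Q>2/\mu^2$ proves the last statement. QED

Large coefficients in the normals are not needed to force exponentially long lists.

**Proposition 3.2.** Let $n=2d\ge10$ and $Q=\lfloor2^{(d-5)/2}\rfloor$, and take the normals $e_j$, $e_j-e_k$ and $e_j-2e_k$ ($j\ne k$). For every list of fewer than $2^d$ metrics there is a consistent system (LI) for which all of them are $Q$-slow.

*Proof.* Put $w_j=2^{j-1}$ for $j\le d$, and choose each remaining $w_j$ from $\{1,2^{d-1}\}$. Order the indices $j_1,\dots,j_n$ by increasing weight. Consecutive weights have ratio 1 or 2, so the simplex
$$0\le x_{j_1}/w_{j_1}\le\dots\le x_{j_n}/w_{j_n}\le1$$
uses only the given normals. Its width for $e_j$ is $w_j$.

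For two of these $2^d$ simplices, the quotient of widths is 1 at $e_1$ and $2^{\pm(d-1)}$ at some other $e_j$. Since $2^{d-1}\ge16Q^2$, Lemma 2.2 applies as before. QED

## 4. Connected frames

We first replace $P$ by a full-dimensional polytope. The next lemma is a form of Goffin's perturbation and compactification argument [7, Theorems 3.21 and 7.3].

**Lemma 4.1.** For each consistent system (LI) there is a full-dimensional polytope $K$, with facet normals among the $\pm a_i$, that has the following property for every $H$ and $\nu>0$. Suppose that for each boundary point $v$ of $K$ there is a $d\ne0$ such that
$$(a,d)\ge\nu|a|\,\|d\|$$
for all $a\in\{\pm a_i\}$ maximized over $K$ at $v$. Then $\mu(P,H)\ge\nu$.

*Proof.* Write the finite inequalities as $(a,x)\le b_a$, and obtain $P_\epsilon$ by adding $\epsilon$ to each $b_a$. For a set $I$ of inequalities, the values $\epsilon\ge0$ for which all of $I$ is tight at some point of $P_\epsilon$ form a closed set, being the projection of a polyhedron. We can therefore fix $\epsilon>0$ so small that every set tight at a point of $P_\epsilon$ is also tight at a point of $P$.

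Let $K=P_\epsilon\cap\{x:|(a_i,x)|\le R\text{ for all }i\}$, with $R$ so large that $K$ has an interior and meets every nonempty face of $P_\epsilon$.

Let $x\notin P$, let $y$ be its nearest point in $P$, and put $z=H^{-1}(x-y)$. The functional $z$ is maximized over $P$ at $y$, so it has a maximum over $P_\epsilon$. By duality, $z=\sum_{a\in I}\lambda_aa$ with $\lambda_a>0$, where $I$ is tight on the optimal face of $P_\epsilon$. Thus $I$ is tight at a point $v\in K$ and, with the original bounds, at a point $y'\in P$. It follows that
$$g(x)^2=(z,x-y)\le(z,x-y')\le f(x)\sum_{a\in I}\lambda_a|a|.$$
The vector $d$ belonging to $v$ gives
$$\nu\sum_{a\in I}\lambda_a|a|\le(z,d)/\|d\|\le|z|=g(x).$$
Hence $f(x)\ge\nu g(x)$. QED

A *frame* consists of a basis $\{a_j:j\in B\}$ and weights $w_j>0$, $j\in B$. Write
$$a_i=\sum_{j\in B}c_{ij}a_j,\qquad t_i=\max_{j\in B}|c_{ij}|w_j,\qquad\alpha_{ij}=c_{ij}w_j/t_i.$$
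The *coordinates* of the frame are $\xi_j=(a_j,x)/w_j$, and its *metric* is the one whose norm is $\|\xi\|_2$. In these coordinates $(a_i,x)=t_i(\alpha_i,\xi)$, with $\|\alpha_i\|_\infty=1$ and $\alpha_j=e_j$ for $j\in B$.

The *$\eta$-graph* of the frame is the bipartite graph on $\{1,\dots,m\}$ that joins $i\notin B$ to $j\in B$ when $|\alpha_{ij}|\ge\eta$. The frame is *$\eta$-connected* if this graph is connected. Similar threshold graphs are used to form layers in [6].

The family $(a_i)$ is *irreducible* if it cannot be split into two nonempty parts spanning complementary subspaces.

**Lemma 4.2.** Let the family be irreducible, and let $0<\eta\le\eta_0:=1/(2n(n+1))$. Every consistent system has an $\eta$-connected frame whose metric satisfies $\mu(P,H)\ge\eta_0$.

*Proof.* We start from a frame adapted to $K$ and rescale the components of its graph until they join.

Take $K$ from Lemma 4.1, and put $s_i=\operatorname{wid}_K(a_i)$. Choose $B$ to maximize $|\det(a_j/s_j)_{j\in B}|$. In the coordinates of the frame $(B,s)$, the functional $a_i/s_i$ has coefficients $\beta_{ij}=c_{ij}s_j/s_i$. The numbers $r_i=\|\beta_i\|_\infty$ satisfy $1/n\le r_i\le1$. The upper bound is Cramer's rule. The lower bound holds because $K$ has width 1 for $\beta_i$ and for each coordinate.

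By John's theorem [10], [7, §6], the largest ellipsoid $o+E$ inscribed in $K$ satisfies $K\subset o+nE$. Let $\|\cdot\|_E$ be the norm with unit ball $E$, and $|\cdot|_E$ its dual, both expressed in these coordinates. The widths give
$$\|\xi\|_E\ge2\|\xi\|_\infty,\qquad|\beta_i|_E\ge1/(2n).\tag{4.1}$$
If $\pm\beta_i$ is maximized over $K$ at $v$, the coordinate vector $d$ of $v-o$ satisfies
$$\|d\|_\infty\le1,\qquad\|d\|_E\le n,\qquad(\pm\beta_i,d)\ge\max\Big\{|\beta_i|_E,\frac1{n+1}\Big\}.\tag{4.2}$$
For the last bound, note that the width 1 is at most $(\pm\beta_i,d)+n|\beta_i|_E$.

Call the components of the $\eta$-graph of $(B,s)$ *clusters*. Consider positive vectors $z\in R^m$ that are constant on clusters and satisfy
$$|\beta_{ij}|z_j\le\eta r_iz_i\quad\text{for }i\notin B,\ j\in B\text{ in different clusters}.\tag{4.3}$$
The vector of ones qualifies. Join two clusters whenever an inequality (4.3) between them is tight.

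If this graph of clusters is disconnected, choose one of its components. By irreducibility, some $\beta_{ij}\ne0$ has exactly one index in that component. Multiply $z$ on the component by a common factor, increasing it if that index is $j$ and decreasing it otherwise, until a new inequality becomes tight. Inequalities that were tight remain so. After finitely many such moves the graph is connected.

Set $w_j=s_jz_j$. In the coordinates of $(B,w)$, the functional $a_i/(s_iz_i)$ has coefficients $\beta'_{ij}=\beta_{ij}z_j/z_i$. Within a cluster, $\beta'_{ij}=\beta_{ij}$. Between clusters, the two numbers have the same sign and absolute value at most $\eta r_i$. Therefore
$$\|\beta'_i-\beta_i\|_\infty\le\eta,\qquad\|\beta'_i\|_\infty=r_i,\qquad t_i=s_iz_ir_i.\tag{4.4}$$
The $\eta$-graph of $(B,w)$ contains the old edges and the tight pairs, so it is connected.

Finally, read the vector $d$ of (4.2) in the new coordinates. It satisfies
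$$(\pm\beta'_i,d)\ge\frac1{n+1}-n\eta\ge\frac1{2(n+1)},$$
and both vectors have Euclidean norm at most $\sqrt n$. Lemma 4.1 gives $\mu(P,H)\ge\eta_0$. QED

**Remark 4.3.** A general family splits into irreducible blocks spanning independent subspaces. Let block $k$ have $m_k$ vectors and rank $n_k$. In suitable coordinates $P$ is a product. For a direct sum of metrics, $f=\max_kf_k$ and $g\le\sum_kg_k$, so
$$1/\mu\le\sum_k1/\mu_k.$$
We obtain a list for the family by taking all direct sums of members of the block lists. A block of rank one needs one metric and has $\mu_k=1$. Every other block has $m_k>n_k\ge2$.

## 5. Bounded chambers and their Hessians

The equations $(a_i,x)=0$, $i\ge2$, cut the hyperplane $(a_1,x)=1$ into open *chambers*. An arrangement of at most $m-1$ hyperplanes in dimension $n-1$ has at most $\binom{m-2}{n-1}$ bounded chambers (Buck [5], Zaslavsky [17]).

The *center* $x^*$ of a bounded chamber is the maximizer of $\prod_i|(a_i,x)|$ on it. Define the metric of the chamber by
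$$H^{-1}=\sum_{i=1}^m\frac{a_ia_i^t}{(a_i,x^*)^2}.\tag{5.1}$$
The right side is the Hessian of $-\sum_i\log|(a_i,x)|$ at $x^*$. The bounds $b_i^\pm$ play no part in this definition. Using another level $(a_1,x)=c\ne0$ only multiplies these metrics by a positive scalar, which does not change $\mu$.

**Lemma 5.1.** Put $\theta=(2m)^{-2}$ and $\epsilon=\theta^{2n+1}$. For every $\eta_0$-connected frame there is a bounded chamber whose norm, up to a scalar, lies between $\epsilon^2\|\xi\|_2$ and $m\epsilon^{-2}\|\xi\|_2$.

*Proof.* We construct a point and a linear dependence whose signs agree except at index 1. The dependence will bound the chamber of the point, and the point will keep the center of that chamber away from its walls.

Define an $m\times m$ matrix $M$ by $M_{ij}=\alpha_{ij}$ and $M_{ji}=-\alpha_{ij}$ for $i\notin B$, $j\in B$, with zeros elsewhere. The *level* $h(k)$ of an index is its distance from 1 in the $\eta_0$-graph. A path contains at most $n$ basic indices, so $h(k)\le2n$.

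We claim that there is a $\phi\in R^m$ such that, with $\psi=M\phi$,
$$\theta^{h(k)}\le|\phi_k|\le2\theta^{h(k)}\ \text{ for all }k,\qquad\phi_k\psi_k>0,\ \ |\psi_k|\ge\epsilon\ \text{ for }k\ne1.\tag{5.2}$$

Give $\phi_1$ the positive sign. Suppose that $\phi$ is fixed below level $h$, and that its signs are fixed on level $h$. Choose its magnitudes on level $h$ independently and uniformly in $[\theta^h,2\theta^h]$. For $k$ on level $h+1$, the sum
$$\sigma_k=\sum_{h(l)\le h}M_{kl}\phi_l$$
has a term with $h(l)=h$ and $|M_{kl}|\ge\eta_0$. Thus $|\sigma_k|<\eta_0\theta^h/(2m)$ with probability at most $1/m$. There are fewer than $m$ such indices $k$, so some choice avoids all these events. Fix that choice, and give each $\phi_k$ on level $h+1$ the sign of $\sigma_k$.

Indices on one level lie on the same side of the bipartition, so $M$ vanishes between them. When all levels have been treated, each $k$ on level $h+1$ therefore satisfies
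$$|\psi_k-\sigma_k|\le2m\theta^{h+2}\le\eta_0\theta^h/(4m),$$
where we used $\eta_0\ge1/(2m^2)$. Hence $\psi_k$ has the sign of $\sigma_k$, and $|\psi_k|\ge2m\theta^{h+2}\ge\epsilon$. This proves (5.2).

Set $(X_k,Y_k)=(\phi_k,\psi_k)$ for $k\in B$, and $(X_k,Y_k)=(\psi_k,\phi_k)$ for $k\notin B$. Let $x$ be the point with coordinates $(\phi_j)_{j\in B}$. By the definition of $M$,
$$X_k=(a_k,x)/t_k,\qquad\sum_kY_k\alpha_k=0.$$
For $k\ne1$ we have $|X_k|,|Y_k|\ge\epsilon$ and $0<X_kY_k\le4m$. Consequently
$$(m-1)\epsilon^2\le-X_1Y_1=\sum_{k\ne1}X_kY_k\le4m^2.$$
One of $X_1,Y_1$ is $\phi_1\in[1,2]$, and $m\ge3$, so $\epsilon^2\le|X_1|\le2m$.

Work in the level hyperplane of $a_1$ through $x$. For $x'$ in the chamber of $x$, the numbers $X'_k=(a_k,x')/t_k$ satisfy
$$\sum_{k\ne1}X'_kY_k=-X_1Y_1,$$
and all terms are positive. Thus $|X'_k|\le4m^2/\epsilon\le\epsilon^{-2}$, and the chamber is bounded.

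At its center $x^*$, the derivative of $\sum_{k\ne1}\log|X'_k|$ in the direction $x-x^*$ is zero. This says that
$$\sum_{k\ne1}X_k/X_k^*=m-1,$$
again with positive terms, so $|X_k^*|\ge\epsilon/m$ for $k\ne1$. Since $X_1^*=X_1$, we have $\epsilon^2\le|X_k^*|\le\epsilon^{-2}$ for every $k$.

The squared norm defined by (5.1) is $\sum_k(\alpha_k,\xi)^2/(X_k^*)^2$. The basic terms alone give at least $\epsilon^4\|\xi\|_2^2$, and the whole sum is at most $mn\epsilon^{-4}\|\xi\|_2^2$. QED

**Theorem 5.2.** For $m>n\ge2$ and $0<\mu\le(2m)^{-22n}$,
$$N(m,n,\mu)=\binom{m-2}{n-1}.$$
For an irreducible family, the metrics (5.1) of the bounded chambers guarantee $(2m)^{-22n}$.

*Proof.* For an irreducible family, Lemmas 4.2 and 5.1 and inequality (2.1) give a chamber with
$$\mu(P,H)\ge\eta_0\epsilon^4/m\ge(2m)^{-16n-11}\ge(2m)^{-22n}.$$

In general, use Remark 4.3. We have $\sum_k(2m_k)^{22n_k}\le(2m)^{22n}$. The size of the list is at most
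$$\prod_{n_k\ge2}\binom{(n_k-1)+(m_k-n_k-1)}{n_k-1}\le\binom{m-2}{n-1},$$
because $\binom{u+v}{u}$ is nondecreasing in $u$ and $v$, and
$$\binom{u+v}{u}\binom{u'+v'}{u'}\le\binom{u+u'+v+v'}{u+u'}.$$
The lower bound is Theorem 3.1. QED

## 6. Lists with polynomial rates

To avoid the exponential loss in Lemma 5.1, we list rounded versions of all connected frames.

Fix $\eta\in(0,1)$, and let $\lg$ denote the logarithm to base $1/\eta$. Scale each frame so that its first basic weight is 1. Its *rounding* is the pair $(B,p)$, where $p_j=\lfloor\lg w_j\rfloor$. Put
$$\kappa_{ij}=\lfloor\lg|c_{ij}|\rfloor,\qquad q_i=\max_j(\kappa_{ij}+p_j),$$
with $\kappa_{ij}=-\infty$ if $c_{ij}=0$. The rounding determines $q_i$, and
$$q_i\le\lg t_i<q_i+2.\tag{6.1}$$
The following count classifies bipartite trees by their degrees, a device familiar from Postnikov [13].

**Lemma 6.1.** The $\eta$-connected frames have at most $(175m/n)^{2n}$ different roundings.

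*Proof.* The *defect* of a pair $(i,j)$ with $c_{ij}\ne0$ is the nonnegative integer $q_i-\kappa_{ij}-p_j$. On an edge of the $\eta$-graph we have $\kappa_{ij}+p_j>\lg t_i-3$, so the defect is at most 2.

For each connected frame, choose a tree $T$ in its graph that contains $B$ and has no nonbasic leaves. Counting edges gives
$$\sum_{i\in T\setminus B}(\deg i-1)=n-1,$$
so $T$ has at most $2n-2$ edges. The *type* of the frame consists of $B$ and the degrees of all indices in $T$.

Given $B$, the nonbasic degrees are specified by a multiset of size $n-1$ from $m-n$ indices. The basic degrees have at most $4^n$ possibilities. There are therefore at most $4^n\binom mn\binom{m-2}{n-1}$ types.

Fix one frame of each type. Let it have rounding $(B,p^0)$ and tree $T_0$, and let $(B,p)$ and $T$ belong to another frame of that type. Write $\Delta_p(T)$ for the total defect on $T$:
$$\Delta_p(T)=\sum_{i\notin B}q_i\deg i-\sum_{j\in B}p_j\deg j-\sum_{(i,j)\in T}\kappa_{ij}.$$
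The two trees have the same degrees, so $\Delta_p(T_0)-\Delta_p(T)$ does not depend on $p$. Hence
$$\Delta_p(T_0)=\Delta_p(T)+\Delta_{p^0}(T_0)-\Delta_{p^0}(T)\le8n.$$

The individual defects on $T_0$ determine the differences of the $p_j$, and hence determine $p$. They can be chosen in at most $\binom{10n}{2n}\le2^{10n}$ ways. The number of roundings is thus at most $2^{12n}\binom mn^2\le(64em/n)^{2n}$. QED

**Theorem 6.2.** For $m>n\ge2$,
$$N\big(m,n,1/(9n^4)\big)\le(175m/n)^{2n}.$$

*Proof.* For an irreducible family, take $\eta=\eta_0$. For each rounding in Lemma 6.1, list the metric of the frame with weights $\eta^{-p_j}$. Lemma 4.2 and (2.1) give the guarantee $\eta_0^2\ge1/(9n^4)$.

Remark 4.3 gives the general case, since $\sum_kn_k^4\le n^4$ and $\prod_k(m_k/n_k)^{n_k}\le(m/n)^n$. QED

For $m\ge2n$ we have $\binom{m-2}{n-1}\ge(m/n)^{n-1}$. Theorems 3.1 and 6.2 therefore give $\log N(m,n,1/(9n^4))=\Theta(n\log(m/n))$ in this range.

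To recover the order $1/n$, we use two published facts.

- The quadratic form of the largest ellipsoid inscribed in a polytope is a nonnegative combination of the squares of its facet functionals [7, Theorem 6.6].
- A positive definite sum of squares of linear functionals on $R^n$ has a nonnegative reweighting, with at most $9n$ nonzero terms, that lies between the original form and four times that form (Batson, Spielman and Srivastava [4]).

**Theorem 6.3.** There is an absolute constant $C$ such that $N(m,n,1/(6n))\le m^{Cn}$ for $m>n\ge2$.

*Proof.* By Remark 4.3 we may assume irreducibility. Use the construction and notation of Lemma 4.2 with $\eta=1/(24n^3)$, and apply the norm $\|\cdot\|_E$ to the *new* coordinates.

By (4.1) and (4.4),
$$|\beta_i'-\beta_i|_E\le n\eta/2\le|\beta_i|_E/(24n).$$
With (4.2), this gives
$$(\pm\beta'_i,d)\ge\tfrac{23}{24}|\beta_i|_E\ge\tfrac{23}{25}|\beta'_i|_E.$$
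By Lemma 4.1, this norm has condition number at least $23/(25n)$. It remains to approximate it from a short list.

The two facts above give weights $\gamma_i\ge0$, at most $9n$ of them nonzero, with
$$\|\xi\|_E^2\le\sum_i\gamma_i(\beta_i,\xi)^2\le4\|\xi\|_E^2.$$
By (4.1), $\gamma_i\le16n^2$. Replacing each $\beta_i$ by $\beta'_i$ changes the square root of the sum by at most $12n^{5/2}\eta\|\xi\|_\infty\le\|\xi\|_E/4$.

Next replace each nonzero $\gamma_i$ by $\max\{\gamma_i,n^{-3}\}$. This adds at most $9\|\xi\|_\infty^2\le\frac94\|\xi\|_E^2$ to the sum. In the original variables the sum is now
$$\sum_i(\gamma_ir_i^2/t_i^2)\,(a_i,x)^2.$$
Round each nonzero coefficient up to a power of 2. The resulting norm lies between $\frac34\|\xi\|_E$ and $4\|\xi\|_E$. By (2.1), its condition number is at least $\frac3{16}\cdot\frac{23}{25n}>\frac1{6n}$.

The nonzero $\gamma_i$ lie in $[n^{-3},16n^2]$, and $r_i\in[1/n,1]$. By (6.1), the rounding of the frame therefore leaves $O(\log n)$ possibilities for each nonzero coefficient. Lemma 6.1 bounds the number of possible metrics by
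$$(175m/n)^{2n}\,(O(m\log n))^{9n}=m^{O(n)}.$$
QED

## 7. The maximal residual rule

The maximal residual rule selects an inequality with the largest value of $(a,x)-b$, without normalization. For this rule, a single system can defeat every metric, even one chosen with full knowledge of the data.

**Theorem 7.1.** Let $Q\ge1$ be an integer, put $W=32Q^2$, and consider
$$-x_1\le0,\qquad-x_2\le0,\qquad x_1+x_2\le1,\qquad9Q(x_1\pm Wx_2)\le18QW.$$
For every metric there is an $x^0\notin P$ such that the maximal residual method, with any parameters in $(0,2]$, satisfies $g(x^q)\ge g(x^0)/2$ for all $q\le Q$. The system has length $O(\log2Q)$.

*Proof.* The solution set is the standard triangle, and the last two inequalities hold strictly on it. By Lemma 2.2 we may assume that the triangle is $Q$-round. Scale $H$ so that its diameter is 1.

The first three normals have width 1, so their norms are at most $4Q$. The vectors $a_\pm=(1,\pm W)$ have widths at least $W$, so $|a_\pm|\ge W$. Put
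$$z=\frac{a_+}{|a_+|}+\frac{a_-}{|a_-|},\qquad p=\frac{Hz}{|z|},\qquad\nu=\frac{|z|}2.$$
Then $(a_\pm,p)=\nu|a_\pm|$. The midpoint is the shortest vector on a segment joining two unit vectors, so
$$\nu\le\frac{|a_++a_-|}{|a_+|+|a_-|}\le\frac{4Q}W=\frac1{8Q}.$$

The last two inequalities are tight at $v=(2W,0)$, and $\|v\|\le2W$. Start at $x^0=v+4Wp$. Suppose that $q\le Q$ and that only these two inequalities have been used so far. Lemma 2.1 gives
$$\|x^q\|\le6W,\qquad\langle p,x^q-v\rangle\ge3W.$$
The first three residuals are therefore at most $24QW$.

Evaluating $z$ at the point $(1,0)$ shows that $|z|\ge1/|a_+|+1/|a_-|$. Since $(z,x^q-v)\ge3W|z|$, one of the numbers $(a_\pm,x^q-v)$ is at least $3W$. The corresponding residual is at least $27QW$, so the next step again uses one of the last two inequalities.

By induction, the displayed bounds hold for all $q\le Q$. Since $\langle p,y-v\rangle\le0$ on $P$ and $0\in P$, we get $g(x^q)\ge3W$ and $g(x^0)\le6W$. QED

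## 8. Conclusions

The dependence of Goffin's metric on the right-hand side can be reduced to a choice from a finite list, with a guarantee independent of the numerical data. For $m$ normal directions, usable with either sign, the shortest such list has exactly $\binom{m-2}{n-1}$ members in the worst case.

Like the algorithm of [7], these lists are conceptual: we give no efficient way to select the right member. The lower bounds concern rates valid from every starting point, and the slow starting point depends on the metric.

Two questions remain open. The first is whether $\binom{m-2}{n-1}$ metrics can guarantee a condition number whose inverse is polynomial in both $m$ and $n$. Theorem 5.2 gives this only in fixed dimension. The second is the exact count for $Ax\le b$ when the signs of the $m$ rows are also fixed. Our upper bounds apply to that problem, but Theorem 3.1 uses both signs.
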